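\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{The price of monotonicity in linearized block coordinate descent:
tight complexity bounds for quadratic penalty problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

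\begin{abstract}
We determine how much a nonmonotone acceptance rule can speed up linearized
block coordinate descent (LiBCoD) on the quadratic penalty function
$f+\frac{\rho}{2}\|F\|^2$ of a nonconvex problem with regular equality
constraints. Blocks, regularization parameters and step lengths may be chosen
freely. Suppose that there are at least three blocks and that $\rho$ is at least
a large multiple of $1/\epsilon$. Under the averaged rule with weight
$u\in(0,1]$, the worst-case number of iterations needed to reach an
$\epsilon$-stationary point is
$(1+u\rho)\epsilon^{-2}+\sqrt{\rho}\,\epsilon^{-1}$, up to logarithmic factors.
Monotone methods need $\Theta(\epsilon^{-3})$ iterations to reach an
$\epsilon$-KKT point, which disproves a previously announced
$\cO(\epsilon^{-2.5})$ bound. Nonmonotone methods attain the optimal order
$\epsilon^{-2}$, up to logarithms, without momentum or multiplier updates. For
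this the averaged rule needs a memory $1/u$ of about $1/\epsilon$, whereas a
window of length $\cO(\log(1/\epsilon))$ is enough for the max rule.
\end{abstract}

\section{Introduction and motivation}

Large problems in learning, estimation and control are often solved one block of
variables at a time, because a small subproblem is cheap to form and to solve
\cite{nesterov}. This becomes difficult when the blocks are strongly coupled.
The basic example is the quadratic penalty problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n}\ \varphi(x):=f(x)+\frac{\rho}{2}\|F(x)\|^2,
  \qquad x=(x^1,\dots,x^N),
\end{equation}
where $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are smooth, $\varphi$ may be nonconvex,
and $\rho$ is large. To enforce $F(x)=0$ with accuracy $\epsilon$ one needs
$\rho$ of order $1/\epsilon$. The dependence of a method on $\rho$ therefore
decides its complexity for constrained problems. We study this dependence for
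block Gauss--Newton steps and show that it is governed by the rule used to
accept a step.

\paragraph{Related Work}
Gradient descent finds an $\epsilon$-stationary point of \eqref{eq:problem} in
$\cO(\rho/\epsilon^2)$ iterations. Under an error bound on the constraints, this
leads to the order $\epsilon^{-3}$ for $\epsilon$-KKT points \cite{goyensgrap}.
Full Gauss--Newton steps reduce the iteration count to
$\cO(\sqrt\rho/\epsilon^2)$ \cite{marumo}, and to $\cO(\epsilon^{-2.5})$ for KKT
points \cite{bourkhissi}. The order $\epsilon^{-2}$ has been reached with other
merit functions, such as Fletcher's augmented Lagrangian \cite{fletcher} and
smoothed exact penalties \cite{zuo}. Each iteration of these methods solves a
subproblem with the whole Jacobian. In \cite{zuo}, where a nonsmooth regularizer
is allowed, the subproblems take $\tilde\cO(\epsilon^{-2.5})$ accelerated
gradient steps in total.

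Nabou, El Bourkhissi, Stich and Valkonen \cite{source} introduced LiBCoD, which
takes a regularized Gauss--Newton step in a single block. Their problem class
contains \eqref{eq:problem}. They announce that the bounds
$\cO(\sqrt\rho/\epsilon^2)$ and $\cO(\epsilon^{-2.5})$ carry over to this method.
They also propose a nonmonotone variant, in the expectation that it permits
longer steps. It uses the averaged rule of Zhang and Hager \cite{zh}, the usual
alternative to the max rule of Grippo, Lampariello and Lucidi \cite{gll}. With
weight $u$, their bound for this variant is \emph{worse} than the monotone one by
the factor $1/u$. The standard worst-case analyses of nonmonotone rules likewise
recover the monotone order without improving it \cite{cst,grapsachs,demarchi}.

Step lengths alone are known to help in other settings. For two-block quadratic
problems, over-relaxation gives a square-root speed-up by Young's theory
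\cite{young}; see also \cite{pengyin}. For full gradient steps, alternating short
and long steps goes back to the ravine method \cite{gelfand} and has been
analyzed in \cite{kelner,davis,silver}. Our method uses this alternation too. The
additional difficulties are that a block step points across the valley $F=0$, and
that the acceptance rule limits how far uphill it may go. We know of no earlier
matching upper and lower bounds for block methods in terms of the memory of the
rule.

\paragraph{Contributions}
We consider all methods that move along the LiBCoD direction of one block per
iteration. The statements below concern a fixed number $N\ge3$ of blocks and
constraints that satisfy the error bound of \cite{source}.
\begin{itemize}
\item[(i)] Every monotone method needs $\Omega(\rho/\epsilon^2)$ iterations, even
if it selects its blocks and step lengths with complete knowledge of the problem
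(Theorem~\ref{thm:monotone}). The hard problem is convex, linearly constrained
and of polynomial dimension. It is a counterexample to the two announced bounds
quoted above.
\item[(ii)] The averaged rule saves at most a factor of order $1/u$
(Theorem~\ref{thm:lower}). This follows from a comparison between arbitrary and
monotone block steps on a convex quadratic. A deterministic method attains the
saving (Theorem~\ref{thm:average}). For $\rho$ at least a large multiple of
$1/\epsilon$, the complexity is therefore
\[
  \tilde\Theta\Big(\frac{1+u\rho}{\epsilon^2}+\frac{\sqrt\rho}{\epsilon}\Big).
\]
\item[(iii)] The max rule reaches the optimal order for KKT points with
exponentially less memory than the averaged rule
(Theorems~\ref{thm:max} and~\ref{thm:kkt}).
\end{itemize}
\begin{center}
\begin{tabular}{ll}
\toprule
Acceptance rule & Iterations to an $\epsilon$-KKT point\\
\midrule
monotone & $\Theta(\epsilon^{-3})$\\
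averaged, weight $u$ & $\tilde\Theta(\epsilon^{-2}+u\,\epsilon^{-3})$\\
max, window of order $\log(1/\epsilon)$ & $\tilde\Theta(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Structure of the paper}
Section~\ref{sec2} defines the problems and the methods. Section~\ref{sec3}
proves the monotone lower bound. Section~\ref{sec4} contains the lower and upper
bounds for nonmonotone rules, and Section~\ref{sec5} applies them to equality
constrained problems.

\section{Notations and preliminaries}\label{sec2}

Vector norms are Euclidean, matrix norms are spectral, and $t_+=\max\{t,0\}$. A
tilde over $\cO$, $\Omega$ or $\Theta$ hides logarithmic factors. The matrix
$U_i$ embeds block $i$ into $\R^n$. We write $J=\nabla F$ for the Jacobian,
\[
  G=\nabla\varphi=\nabla f+\rho J^TF,\qquad J_i=JU_i,\qquad G_i=U_i^TG,
\]
and $\cL=\{x:\varphi(x)\le\varphi(x_0)\}$. A point $x$ is \emph{feasible} if
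$F(x)=0$, and \emph{$\epsilon$-stationary} if $\|G(x)\|\le\epsilon$.

\begin{assumption}\label{ass}
The maps $f$ and $F$ are continuously differentiable on $\R^n$. There are
$L,\sigma,r_0,\Delta>0$ such that, with $\cT=\{x:\|F(x)\|\le r_0\}$:
\begin{enumerate}
\item $\nabla f$ and $J$ are bounded by $L$ and $L$-Lipschitz on $\cT$;
\item $\sigma\|F(x)\|\le\|J(x)^TF(x)\|$ for all $x\in\cT$;
\item $\varphi(x_0)-\inf f\le\Delta$.
\end{enumerate}
\end{assumption}

Item 2 is the regularity condition of \cite[Assumption 2]{source} for smooth
problems. It allows redundant constraints. Item 3 holds uniformly in $\rho$ when
$f$ is bounded below and $x_0$ is feasible. We call $(N,L,\sigma,r_0,\Delta)$ the
\emph{data}. Hidden constants depend only on the data.

For $\beta>0$, the LiBCoD subproblem in block $i$ minimizes
$\ip{\nabla_if(x)}{p}+\frac\rho2\|F(x)+J_i(x)p\|^2+\frac\beta2\|p\|^2$ over $p$.
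Its solution gives the direction
\begin{equation}\label{eq:direction}
  d_i(x;\beta)=-U_i\big(\beta I+\rho J_i(x)^TJ_i(x)\big)^{-1}G_i(x).
\end{equation}

\begin{definition}
A \emph{LiBCoD sequence} is any sequence of the form
$x_{k+1}=x_k+\omega_kd_{i_k}(x_k;\beta_k)$, with arbitrary blocks $i_k$,
parameters $\beta_k>0$ and step lengths $\omega_k\in\R$. It \emph{obeys} a rule
with reference values $\cR_k$ if $\varphi(x_{k+1})\le\cR_k$ for all $k$. We
consider
\begin{align*}
 &\text{the \emph{averaged rule} with weight }u\in(0,1]:
   &&\cR_0=\varphi(x_0),\quad \cR_{k+1}=(1-u)\cR_k+u\varphi(x_{k+1}),\\
 &\text{the \emph{max rule} with window }W:
   &&\cR_k=\max\{\varphi(x_j):(k-W)_+\le j\le k\}.
\end{align*}
The \emph{monotone rule} is the case $u=1$.
\end{definition}

The methods of \cite{source} use $\omega_k=1$. We measure the nonmonotonicity of
a sequence by its \emph{total ascent}
\[
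  V_k=\sum_{j=0}^{k-1}\big(\varphi(x_{j+1})-\varphi(x_j)\big)_+ .
\]

\begin{lemma}\label{lem:rules}
Under either rule, $\varphi(x_k)\le\cR_k\le\varphi(x_0)$ for all $k$. Under the
averaged rule,
\[
  V_k\le\frac{1-u}{u}\Big(\varphi(x_0)-\min_{j\le k}\varphi(x_j)\Big).
\]
\end{lemma}
\begin{proof}
Both rules give $\varphi(x_{k+1})\le\cR_{k+1}\le\cR_k$, which proves the first
claim. Under the averaged rule the term $j=0$ of $V_k$ vanishes, and for $j\ge1$
\[
 \big(\varphi(x_{j+1})-\varphi(x_j)\big)_+\le\cR_j-\varphi(x_j)
 =\frac{1-u}{u}(\cR_{j-1}-\cR_j).
\]
Sum over $j$ and use $\cR_{k-1}\ge\varphi(x_{k-1})$.
\end{proof}

The same proof covers variable weights in $[u,1]$, and so do all our lower
bounds.

\section{Monotone linearized block coordinate descent methods}\label{sec3}

\subsection{A hard quadratic function}

Let $A=[A_1,\dots,A_N]$ satisfy $A_i^TA_i=I$ for all $i$, and let
\[
  q(\xi)=\tfrac12\|A\xi\|^2-\ip{c}{\xi}.
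\]
A \emph{path} is a sequence
\[
  \xi_0=0,\qquad \xi_j=\xi_{j-1}-(1-t_j)U_{i_j}\nabla_{i_j}q(\xi_{j-1}),
\]
with arbitrary blocks $i_j$ and real numbers $t_j$. Step $j$ multiplies the
partial gradient of block $i_j$ by $t_j$, and
\begin{equation}\label{eq:energy}
  q(\xi_j)-q(\xi_{j-1})=\tfrac12(t_j^2-1)\|\nabla_{i_j}q(\xi_{j-1})\|^2 .
\end{equation}
Hence $q$ is nonincreasing along a path exactly when all $t_j$ can be taken in
$[-1,1]$. Let $p_k$ be the largest value of $\ip{c}{\xi_k}$ over such monotone
paths. It is nondecreasing in $k$, because $t_j=1$ is allowed.

The extreme monotone steps, $t_j=-1$, are reflections. We choose three
reflections that satisfy almost no short relations, so that the residuals created
at different times are nearly orthogonal. The model for this is the action of a
free product on its tree, for which squared displacement grows linearly with word
length \cite{haagerup}. To realize it in polynomial dimension we use the exposure
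argument of Broder and Shamir \cite{broder} and the following case of Friedman's
theorem \cite{friedman}. \emph{For every $\delta>0$, the union of three
independent uniform perfect matchings on $m_0$ vertices has second largest
adjacency eigenvalue at most $2\sqrt2+\delta$, with probability tending to one as
the even number $m_0$ tends to infinity.}

\begin{lemma}\label{lem:matrix}
There is an absolute constant $K_0\ge256$ with the following property. For every
integer $K\ge K_0$ there are a matrix $A=[A_1,A_2,A_3]$ with $192K^5$ columns and
a unit vector $c$ such that
\begin{enumerate}
\item $A_i^TA_i=I$, and the nonzero singular values of $A$ lie in
$[1/4,\sqrt3]$;
\item $\dist(c,\range A^T)\ge1/64$;
\item $p_k\le4k$ for all $k\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
A word in the letters $1,2,3$ is \emph{reduced} if adjacent letters differ. Let
$\mathcal W$ be the set of nonempty reduced words of length at most $K$ that
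neither begin nor end with $1$. Then $|\mathcal W|\le3\cdot2^K$.

\emph{Step 1: one random graph.}
Take independent uniform perfect matchings $\pi_1,\pi_2,\pi_3$ on $m_0=128K^3$
vertices, viewed as involutions. Every word then defines a permutation. Fix a
vertex $o$ and follow a nonempty reduced word of length $l\le K+2$ from $o$,
exposing edges as they are used. Suppose that the $j$ vertices seen before step
$j$ are distinct. The edge needed at step $j$ has not been exposed, since the
word is reduced. Its endpoint is uniform among at least $m_0-2j+1\ge m_0/2$
vertices, of which at most $j-1$ have been seen. So the word fixes $o$ with
probability at most $\sum_{j\le l}2(j-1)/m_0\le l^2/m_0$.

Call the graph \emph{bad for} $w\in\mathcal W$ if $w$ maps a point of
$\{o,\pi_1o\}$ into that set. In this case one of the reduced words $w$, $1w$,
$w1$, $1w1$ fixes $o$. Now condition on the second adjacency eigenvalue being at
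most $23/8$. Since $23/8>2\sqrt2$, this event has probability at least $1/2$ for
large $K_0$. The conditional probability of being bad for $w$ is at most
$p=8(K+2)^2/m_0$.

\emph{Step 2: the matrix.}
Take $K^2$ independent copies of the conditioned graph. For a given $w$, the
probability that at least $K$ copies are bad is at most
\[
  \binom{K^2}{K}p^K\le(eKp)^K\le4^{-K}.
\]
By a union bound we may fix the copies so that, for every $w\in\mathcal W$, fewer
than $K$ of them are bad.

Consider their disjoint union. Let $A_i$ have one column
$(\mathbf e_v-\mathbf e_{v'})/\sqrt2$ for each edge $vv'$ of matching $i$. Then
$A_i^TA_i=I$, and $P_i=I-2A_iA_i^T$ is the permutation matrix of that matching.
Item 1 follows from $AA^T=\frac12(3I-P_1-P_2-P_3)$.

Let $c$ have the entry $1/K$ on the edge $\{o,\pi_1o\}$ of matching $1$ in every
copy, and zeros elsewhere. Put $b=Ac$. Then $\|c\|=\|b\|=1$ and $P_1b=-b$. Let
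$P_w$ denote the product of the $P_i$ along a word $w$. For $w\in\mathcal W$,
only bad copies contribute to $\ip{P_wb}{b}$, each at most $K^{-2}$ in absolute
value. Removing a first or last letter $1$ changes only the sign. Therefore
\begin{equation}\label{eq:orth}
  |\ip{P_wb}{b}|\le1/K
  \quad\text{for every reduced word $w$ of length between $2$ and $K$.}
\end{equation}

\emph{Step 3: proof of item 2.}
Choose $y\in\range A$ such that $A^Ty$ is the projection of $c$ onto
$\range A^T$, and put $\delta=\|A^Ty-c\|$. By item 1, $\|y\|\le4$. Since $c$ is
supported in block $1$, we have $\|P_2y-y\|\le2\delta$ and
$\|P_1y-y+2b\|\le2\delta$. Thus $Q=P_1P_2$ satisfies $\|y-Qy-2b\|\le4\delta$.
Applying $Q^j$ and summing over $0\le j<128$ gives
\[
  2\Big\|\sum_{j=0}^{127}Q^jb\Big\|\le\|y-Q^{128}y\|+512\delta\le8+512\delta .
\]
By \eqref{eq:orth}, the squared norm of the sum is at least
$128-128^2/K\ge64$. Hence $\delta\ge1/64$.

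\emph{Step 4: proof of item 3.}
For fixed blocks, $\ip{c}{\xi_k}$ is affine in each $t_j$ separately. So $p_k$ is
attained with all $t_j\in\{-1,1\}$. Steps with $t_j=1$ do nothing, and two
consecutive reflections in the same block cancel. We may therefore assume that
the path consists of $l\le k$ reflections along a reduced word $i_1\cdots i_l$.

A reflection in block $i$ maps the residual $A\xi$ to $P_iA\xi+2b$ if $i=1$, and
to $P_iA\xi$ otherwise. Hence
\[
  A\xi_l=2\sum_{j:\,i_j=1}P_{i_l}\cdots P_{i_{j+1}}b .
\]
The unit vectors in this sum with indices $j<j'$ have inner product
$\ip{P_{i_{j'}}\cdots P_{i_{j+1}}b}{b}$, and $j'-j\ge2$. By \eqref{eq:orth},
$\|A\xi_l\|^2\le4(k+k^2/K)\le8k$. Finally, \eqref{eq:energy} gives $q(\xi_l)=0$,
so $\ip{c}{\xi_l}=\frac12\|A\xi_l\|^2\le4k$.
\end{proof}

\subsection{Complexity of monotone LiBCoD}

Let $0<\epsilon\le2^{-7}$, $\rho\ge1$ and $\alpha=128\epsilon$. Take $A$ and $c$
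from Lemma~\ref{lem:matrix} with $K=\lceil\max\{K_0,\rho/\alpha^2\}\rceil$, and
set
\begin{equation}\label{eq:instance}
  F(x)=Ax,\quad f(x)=\psi(\alpha\ip{c}{x}),\quad x_0=0,\quad
  \psi(t)=\begin{cases}
   -t,& t\le\frac12,\\
   -t+\frac12(t-\frac12)^2,&\frac12\le t\le\frac32,\\
   -1,& t\ge\frac32 .
  \end{cases}
\end{equation}
This problem is convex and has dimension $\cO((\rho/\epsilon^2)^5)$. It satisfies
Assumption~\ref{ass} with $N=3$, $L=2$, $\sigma=1/4$, $\Delta=1$ and any $r_0$.
For $N>3$ one adds blocks on which $f$ and $F$ do not depend.

\begin{lemma}\label{lem:reduction}
Let $(x_j)$ be a LiBCoD sequence for \eqref{eq:instance}, and suppose that $x_k$
is $\epsilon$-stationary. Then for some $l\le k$ the points
$\xi_j=\rho x_j/\alpha$, $0\le j\le l$, form a path with
\[
  \ip{c}{\xi_l}>\frac{\rho}{2\alpha^2},\qquad
  \sum_{j=1}^{l}\big(q(\xi_j)-q(\xi_{j-1})\big)_+\le\frac{\rho}{\alpha^2}V_k .
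\]
\end{lemma}
\begin{proof}
On the half-space $\alpha\ip{c}{x}\le\frac12$ we have
$G(x)=\rho A^TAx-\alpha c$. There, Lemma~\ref{lem:matrix} gives
$\|G(x)\|\ge\alpha/64>\epsilon$. Let $l\le k$ be the first index with $x_l$
outside this half-space. For $j<l$ we have $G(x_j)=\alpha\nabla q(\xi_j)$. Since
$A_i^TA_i=I$, formula \eqref{eq:direction} shows that $\xi_0,\dots,\xi_l$ is a
path with
\begin{equation}\label{eq:tomega}
  1-t_{j+1}=\frac{\omega_j\rho}{\beta_j+\rho}.
\end{equation}
As $\psi(t)\ge-t$, we have $\varphi(x_j)\ge\frac{\alpha^2}{\rho}q(\xi_j)$ for all
$j$, with equality for $j<l$. This gives the bound on the ascent.
\end{proof}

\begin{theorem}[Lower bound for monotone methods]\label{thm:monotone}
On problem \eqref{eq:instance}, every monotone LiBCoD sequence needs more than
$2^{-17}\rho/\epsilon^2$ iterations to reach an $\epsilon$-stationary point. The
same holds for every LiBCoD sequence with all $\omega_j\in[0,2]$.
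\end{theorem}
\begin{proof}
Let $x_k$ be $\epsilon$-stationary. We must show $k>\rho/(8\alpha^2)$, so we may
assume $k\le K$. The path of Lemma~\ref{lem:reduction} is monotone, in the first
case because $V_k=0$, and in the second by \eqref{eq:tomega}. Hence
$\rho/(2\alpha^2)<p_k\le4k$.
\end{proof}

\begin{remark}
The theorem applies to every realization of both algorithms of \cite{source}. For
$\beta_{\min}$ of order $\sqrt\rho$ and large $\rho$, it contradicts the bounds
$\cO(\sqrt\rho/\epsilon^2)$ and $\cO(\epsilon^{-2.5})$ given by
\cite[Theorems 3.1, 4.2 and 5.1]{source}. Their compactness hypothesis is met by
adding to $f$ a coercive convex term, with bounded Lipschitz gradient, that
vanishes on a ball containing all possible points of the first $K$ iterations.
The gap is in displays (13), (17) and (18) of \cite{source}. They average over
the block index with $x_{k+1}$ held fixed, although $x_{k+1}$ depends on the
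sampled block. The order $\epsilon^{-2}$ for fixed $\rho$ is not contradicted.
\end{remark}

\begin{remark}
On the half-space used above, the block gradient and block Newton directions are
parallel to \eqref{eq:direction}. The bound thus covers these directions too,
with any selection rule and any monotone over-relaxation.
\end{remark}

\section{Nonmonotone linearized block coordinate descent methods}\label{sec4}

\subsection{A limit on the gain from uphill steps}

We compare an arbitrary path with a monotone one. The monotone path visits the
same blocks in reverse order, and every expanding factor $t_j$ is replaced by its
reciprocal.

\begin{lemma}[Comparison with monotone paths]\label{lem:comparison}
Let $A$ be any matrix with $A_i^TA_i=I$ for all $i$, and let $c$ be any vector.
Every path satisfies
\[
  \ip{c}{\xi_k}\le p_k+2\sqrt{p_kV},\qquad\text{where }
  V=\sum_{j=1}^k\big(q(\xi_j)-q(\xi_{j-1})\big)_+ .
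\]
\end{lemma}
\begin{proof}
Put $\tilde t_j=t_j$ if $|t_j|\le1$, and $\tilde t_j=1/t_j$ otherwise. In both
cases
\begin{equation}\label{eq:reciprocal}
  (\tilde t_j-t_j)^2=(t_j^2-1)_+\,(1-\tilde t_j^{\,2}).
\end{equation}
Define $\zeta_k=0$ and
$\zeta_{j-1}=\zeta_j-(1-\tilde t_j)U_{i_j}\nabla_{i_j}q(\zeta_j)$. Then
$\zeta_k,\dots,\zeta_0$ is a monotone path, so
\begin{equation}\label{eq:reverse}
  0\le-q(\zeta_0)\le\ip{c}{\zeta_0}\le p_k .
\end{equation}
Let $B(\xi,\zeta)=\ip{c}{\xi+\zeta}-\ip{A\xi}{A\zeta}$. It is affine in $\xi$
with gradient $-\nabla q(\zeta)$, and affine in $\zeta$ with gradient
$-\nabla q(\xi)$. With $g_j=\nabla_{i_j}q(\xi_{j-1})$ and
$\tilde g_j=\nabla_{i_j}q(\zeta_j)$, we get
\begin{align*}
 B(\xi_j,\zeta_j)-B(\xi_{j-1},\zeta_j)&=(1-t_j)\ip{g_j}{\tilde g_j},\\
 B(\xi_{j-1},\zeta_{j-1})-B(\xi_{j-1},\zeta_j)
   &=(1-\tilde t_j)\ip{g_j}{\tilde g_j}.
\end{align*}
Subtract these identities and sum over $j$. By \eqref{eq:reciprocal},
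\eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{align*}
 \ip{c}{\xi_k}-\ip{c}{\zeta_0}
 &=\sum_{j=1}^k(\tilde t_j-t_j)\ip{g_j}{\tilde g_j}\\
 &\le2\sum_{j=1}^k\sqrt{\big(q(\xi_j)-q(\xi_{j-1})\big)_+
        \big(q(\zeta_j)-q(\zeta_{j-1})\big)}
 \le2\sqrt{-q(\zeta_0)\,V}.
\end{align*}
The claim follows from \eqref{eq:reverse}.
\end{proof}

\begin{remark}
Suppose a path obeys the averaged rule for $q$, and let
$P=\max_{j\le k}\ip{c}{\xi_j}$. Lemma~\ref{lem:rules} gives $V\le(1-u)P/u$.
Lemma~\ref{lem:comparison} then yields $P\le4p_k/u$. So the limit of order $1/u$
on the gain holds for each such quadratic separately.
\end{remark}

For the last item of the next theorem we use the functions
$\bar f_T:\R^T\to\R$ of Carmon, Duchi, Hinder and Sidford \cite{carmon}. They
satisfy $\bar f_T(0)-\inf\bar f_T\le12T$ and $\|\nabla\bar f_T\|\le23\sqrt T$,
and $\nabla\bar f_T$ is Lipschitz with an absolute constant $\ell_1$. If $y$ is
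supported on the first $j<T$ coordinates, then $\nabla\bar f_T(y)$ is supported
on the first $j+1$ coordinates and $\|\nabla\bar f_T(y)\|>1$. Put
$L_0=\max\{7,\ell_1\}$.

\begin{theorem}[Lower bound for nonmonotone methods]\label{thm:lower}
Let $0<\epsilon\le2^{-7}$, $\rho\ge1$ and $\alpha=128\epsilon$. Suppose that a
LiBCoD sequence reaches an $\epsilon$-stationary point at iteration $k$.
\begin{enumerate}
\item On problem \eqref{eq:instance}, $k\,(1+V_k)\ge\rho/(72\alpha^2)$. Under the
averaged rule this gives $k\ge u\rho/(72\alpha^2)$.
\item On problem \eqref{eq:instance}, $k\ge\sqrt\rho/(6\alpha)$ under either
rule.
\item On another problem, which satisfies Assumption~\ref{ass} with $L=L_0$ and
$\sigma=\Delta=1$, we have $k\ge\lfloor1/(12\epsilon^2)\rfloor$ without any rule.
\end{enumerate}
\end{theorem}
\begin{proof}
1. We may assume $k\le K$. Put $p=4k\alpha^2/\rho$. Lemmas~\ref{lem:matrix},
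\ref{lem:reduction} and~\ref{lem:comparison} give $\frac12<p+2\sqrt{pV_k}$. If
$p(1+V_k)<1/18$, the right-hand side is at most
\[
  \sqrt p\,\big(\sqrt{1/2}+2\sqrt{V_k}\big)
  \le\sqrt{\tfrac92\,p\,(1+V_k)}<\tfrac12,
\]
a contradiction. This proves the first claim. Under the averaged rule,
$1+V_k\le1/u$ by Lemma~\ref{lem:rules}.

2. All iterates lie in $\cL$, so $\|Ax_j\|\le\sqrt{2/\rho}$. A step changes one
block, hence $\|x_{j+1}-x_j\|=\|A(x_{j+1}-x_j)\|\le2\sqrt{2/\rho}$. By
Lemma~\ref{lem:reduction}, $\|x_l\|>1/(2\alpha)$ for some $l\le k$. Thus
$k>\sqrt\rho/(4\sqrt2\,\alpha)$.

3. Let $T=\lfloor1/(12\epsilon^2)\rfloor$,
$f(x)=\epsilon^2\bar f_T(x^1/\epsilon)$, $F(x)=U_2^Tx$ and $x_0=0$. Since
$J_1=0$, a step in block $1$ is a multiple of $\nabla_1f$. After $j<T$ iterations
the first block is supported on its first $j$ coordinates, so
$\|G(x_j)\|>\epsilon$.
\end{proof}

\subsection{A method with long steps}

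From now on Assumption~\ref{ass} holds and $N$ is arbitrary. The method has a
small parameter $\eta\in(0,1)$ that depends only on the data. We assume
\begin{equation}\label{eq:params}
  0<\epsilon\le1,\qquad\rho\ge\eta^{-7}\epsilon^{-1},\qquad
  \beta=\rho/\eta,\qquad\theta=\eta^{3/4}.
\end{equation}
The long steps are limited by a radius $s$ and a cap $\omega_{\max}$:
\begin{align*}
 s&=\eta^4\epsilon,&\omega_{\max}&=\lceil1/u\rceil&&\text{for the averaged rule,}\\
 s&=\sqrt{\eta\epsilon/\rho},&\omega_{\max}&=\infty&&\text{for the max rule.}
\end{align*}
In both cases
\begin{equation}\label{eq:srange}
  \eta^{-3}/\rho\le s\le\eta^4\epsilon .
\end{equation}
We abbreviate $d_i(x)=d_i(x;\beta)$. A step length $\omega$ along $d=d_i(x_k)$
\emph{passes} if it satisfies the nonmonotone Armijo condition
\begin{equation}\label{eq:armijo}
  \varphi(x_k+\omega d)\le\cR_k-\tfrac12\omega a,\qquad a:=-\ip{G(x_k)}{d}.
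\end{equation}
A \emph{sweep} consists of $N$ iterations with $\omega=1$, in the blocks
$1,\dots,N$. For $G(x)\neq0$ let
\[
  \tau(x)=\frac{\|J(x)G(x)\|}{\|G(x)\|},
\]
and call $x$ \emph{settled} if $\tau(x)\le\theta$. At a settled point the
gradient is almost tangent to the valley.

\begin{algo}[Long-step LiBCoD]\label{alg}
The current iterate is denoted by $x$. The reference value is updated after every
iteration, including those inside a sweep.

\smallskip\noindent\textsc{Relax}. Repeat the following. If
$\|G(x)\|\le\epsilon$, stop the algorithm. If $x$ is settled, return. Otherwise
perform a sweep.

\smallskip\noindent\textsc{Jump}$(i)$. Let $d=d_i(x)$ and
$\bar\omega=\min\{\omega_{\max},\lfloor\beta s/\|G(x)\|\rfloor\}$. Move to
$x+\omega d$, where $\omega$ is chosen as follows.
\begin{itemize}
\item If $\bar\omega$ and $2\bar\omega$ both pass, take the one that gives the
larger value of $\|JG\|$ at the new point. The jump is called \emph{full}.
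\item Otherwise bisect between $1$ and a failing value to find an integer
$\omega$ that passes while $\omega+1$ fails. The jump is called \emph{tight}.
\end{itemize}

\noindent\textsc{Main loop}. Call \textsc{Relax}, and then repeat:
\begin{enumerate}
\item (Main cycle.) Call \textsc{Jump}$(i)$ with $i$ maximizing $\|G_i(x)\|$,
then \textsc{Relax}.
\item (Auxiliary cycle.) If the max rule is used and the jump in line 1 was full,
call \textsc{Jump}$(i)$ with $i$ maximizing $\|J_i(x)G_i(x)\|$, then
\textsc{Relax}.
\end{enumerate}
\end{algo}

A jump climbs the side of the valley, and the sweeps bring the iterate back down
at a point further along it. The auxiliary cycle keeps a high function value
inside the window of the max rule. Apart from the iterate, only scalars pass from
one iteration to the next. The vector $JG=\sum_iJ_iG_i$ is accumulated in one
pass over the blocks.

\subsection{Sufficient decrease}

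In this subsection the constants in $\cO(\cdot)$ do not depend on $\eta$. We
decrease $\eta$ finitely many times, each time to a value that depends only on
the data. The first lemma describes $\varphi$ near a feasible point. Its spectral
statement is the familiar consequence of a Polyak--\L{}ojasiewicz inequality; see
\cite{rebjock}.

\begin{lemma}\label{lem:local}
We have $\cL\subseteq\cT$. Every $x\in\cL$ satisfies $\|G(x)\|=\cO(\sqrt\rho)$
and lies within distance $2\|F(x)\|/\sigma=\cO(\rho^{-1/2})$ of a feasible point.
Moreover,
\begin{equation}\label{eq:multiplier}
  \sigma\rho\|F(y)\|\le\|G(y)\|+L\qquad\text{for all }y\in\cT .
\end{equation}
Let $\bar x$ be feasible, let $\bar J=J(\bar x)$, and let $\Pi$ be the orthogonal
projector onto $\ker\bar J$. Put
\[
  v=\Pi\nabla f(\bar x),\qquad\nu(y)=\|(I-\Pi)G(y)\| .
\]
Then the nonzero eigenvalues of $\bar J^T\bar J$ lie in $[\sigma^2,L^2]$. All
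points $y,y'$ within distance $r\le\eta$ of $\bar x$ lie in $\cT$ and satisfy
\begin{gather}
 G(y')-G(y)=\rho\bar J^T\bar J(y'-y)+\cO\big((1+\rho r)\|y'-y\|\big),
   \label{eq:linear}\\
 \|\Pi G(y)-v\|=\cO\big(r(1+\|G(y)\|)\big),\label{eq:tangent}\\
 \sigma\nu(y)-Lr\|G(y)\|\le\|J(y)G(y)\|\le L\nu(y)+Lr\|G(y)\|.\label{eq:normal}
\end{gather}
In particular, $G$ is $\cO(\rho)$-Lipschitz on this ball.
\end{lemma}
\begin{proof}
On $\cL$ we have $\|F\|\le\sqrt{2\Delta/\rho}\le r_0$, and hence
$\|G\|\le L+L\rho\|F\|=\cO(\sqrt\rho)$. Given $x\in\cL$, let $y$ minimize
$\|F(y)\|+\frac\sigma2\|y-x\|$. Then $y\in\cT$ and
$\|y-x\|\le2\|F(x)\|/\sigma$. If $F(y)\ne0$, the gradient of $\|F\|$ at $y$ has
norm at least $\sigma$, which contradicts minimality. So $y$ is feasible.
Inequality \eqref{eq:multiplier} follows from $\rho J^TF=G-\nabla f$.

Along a segment starting at $\bar x$, $\|F\|$ grows at rate at most $L$ while the
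segment stays in $\cT$. Since $L\eta<r_0$, the ball lies in $\cT$, and
$\|F\|\le Lr$ on it. Applying the error bound at $\bar x+t\xi$ and letting
$t\downarrow0$ gives $\sigma\|\bar J\xi\|\le\|\bar J^T\bar J\xi\|$ for all $\xi$.
This proves the claim on the eigenvalues. Together with $\|J(y)-\bar J\|\le Lr$,
it gives \eqref{eq:normal}. For \eqref{eq:linear}, write
\[
 G(y')-G(y)=\nabla f(y')-\nabla f(y)+\rho\big(J(y')-J(y)\big)^TF(y')
            +\rho J(y)^T\big(F(y')-F(y)\big)
\]
and use $F(y')-F(y)=\bar J(y'-y)+\cO(r\|y'-y\|)$. Finally, $\Pi\bar J^T=0$ gives
\[
 \Pi G(y)-v=\Pi\big(\nabla f(y)-\nabla f(\bar x)\big)
            +\Pi\big(J(y)-\bar J\big)^T\rho F(y),
\]
and \eqref{eq:tangent} follows from \eqref{eq:multiplier}.
\end{proof}

By \eqref{eq:direction}, $\beta d_i=-U_i(I+\eta J_i^TJ_i)^{-1}G_i$. So at every
$x\in\cL$ the direction $d=d_i(x)$ and the slope $a=-\ip{G(x)}{d}$ satisfy
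\begin{equation}\label{eq:dir}
 \beta\|d\|\le\|G_i\|,\qquad\|\beta d+U_iG_i\|\le L^2\eta\|G_i\|,\qquad
 a\ge\max\Big\{\beta\|d\|^2,\frac{\|G_i\|^2}{2\beta}\Big\}.
\end{equation}

\begin{lemma}\label{lem:relax}
For $x\in\cL$ and $d=d_i(x)$ we have $\varphi(x+d)\le\varphi(x)-a/2$. Hence
$\omega=1$ always passes.

Let $\bar x$ be feasible and let $y_0\in\cL$ satisfy $\|y_0-\bar x\|\le\eta/4$.
Let $y_1,\dots,y_t$ be obtained by successive sweeps, with $\tau(y_j)>\theta$ for
$j<t$. Then, for $j<t$,
\begin{gather}
 y_{j+1}-y_j=-\beta^{-1}\big(G(y_j)+\cO(\eta\|G(y_j)\|)\big),\label{eq:sweep}\\
 \theta\|G(y_j)\|\le2L\nu(y_j),\qquad
 \nu(y_{j+1})\le(1-\tfrac12\eta\sigma^2)\,\nu(y_j).\label{eq:contract}
\end{gather}
Moreover, $\sum_{j<t}\|y_{j+1}-y_j\|=\cO(\nu(y_0)/(\theta\rho))$, and
$\tau(y_t)\ge\theta/2$ if $t\ge1$.
\end{lemma}
\begin{proof}
On $\cL$ we have $\|d\|=\cO(\eta\rho^{-1/2})$, and $\rho^{-1/2}\le\eta^{7/2}$. So
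$x$ and $x+d$ lie within $\eta$ of a common feasible point. By
Lemma~\ref{lem:local} and \eqref{eq:dir},
\[
 \varphi(x+d)\le\varphi(x)-a+\cO(\rho\|d\|^2)\le\varphi(x)-a+\cO(\eta a)
 \le\varphi(x)-a/2 .
\]

For the second part we argue by induction. Assume that $y_0,\dots,y_j$ lie within
$\eta/2$ of $\bar x$. The next sweep stays in $\cL$ and within $\eta$ of
$\bar x$. Each of its $N$ steps changes $G$ by
$\cO(\rho\|d\|)=\cO(\eta\|G\|)$. Together with \eqref{eq:dir}, this proves
\eqref{eq:sweep}. The first inequality in \eqref{eq:contract} follows from
\eqref{eq:normal}, $\tau(y_j)>\theta$ and $L\eta\le\theta/2$. By
\eqref{eq:linear} and \eqref{eq:sweep},
\[
 G(y_{j+1})=(I-\eta\bar J^T\bar J)G(y_j)+\cO(\eta^2\|G(y_j)\|).
\]
Applying $I-\Pi$ gives
$\nu(y_{j+1})\le(1-\eta\sigma^2+\cO(\eta^2/\theta))\nu(y_j)$. Since
$\eta^2/\theta=\eta^{5/4}$, this completes \eqref{eq:contract}. Summing a
geometric series,
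\[
 \sum_{l\le j}\|y_{l+1}-y_l\|
 \le\frac2\beta\cdot\frac{2L}{\theta}\cdot\frac{2\nu(y_0)}{\eta\sigma^2}
 =\frac{8L\nu(y_0)}{\sigma^2\theta\rho}.
\]
As $\nu(y_0)=\cO(\sqrt\rho)$, this is at most $\eta/4$, which closes the
induction.

Finally, a sweep changes $G$ by $\cO(\eta\|G\|)$ and $J$ by $\cO(\eta)$. Hence
$\tau(y_t)\ge\tau(y_{t-1})-\cO(\eta)\ge\theta/2$.
\end{proof}

The next lemma is the main estimate. However high the jump climbs, the cycle
realizes almost all of the decrease $\omega a$ predicted by the slope.

\begin{lemma}\label{lem:cycle}
Let a cycle start at a settled point $z\in\cL$ with
$\gamma:=\|G(z)\|>\epsilon$. Let $d$, $a$ and $\omega$ belong to its jump.
\begin{enumerate}
\item We have $\gamma\le4L$, $\rho\|F(z)\|=\cO(1)$ and $\beta s/\gamma\ge1$. The
segment from $z$ to $z+2\bar\omega d$ lies within $3s$ of a feasible point
$\bar z$.
\item The cycle contains $\cO(\eta^{-1}\log(2\omega))$ sweeps.
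\item If the cycle ends at $z'$ without stopping the algorithm, then
$\|G(z')\|\le2\gamma$ and
\begin{equation}\label{eq:cycle}
 \varphi(z')\le\varphi(z)-\omega a+\cO\big(\eta^{1/2}\omega\gamma^2/\beta\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\lambda=\rho F(z)$, and evaluate $J$, $G$ and $\nabla f$ at $z$. By the
error bound,
\[
 \|J^T\lambda\|^2=\ip{JG}{\lambda}-\ip{\nabla f}{J^T\lambda}
 \le(\theta\gamma/\sigma+L)\|J^T\lambda\| .
\]
Thus $\gamma\le L+\|J^T\lambda\|\le2L+\theta\gamma/\sigma$, and so $\gamma\le4L$.
By \eqref{eq:multiplier}, $\|\lambda\|=\cO(1)$. Lemma~\ref{lem:local} provides a
feasible $\bar z$ with $\|z-\bar z\|=\cO(1/\rho)$. By \eqref{eq:srange}, this
distance is at most $s$, and $\beta s/\gamma\ge1$. Lastly,
$2\bar\omega\|d\|\le2\bar\omega\gamma/\beta\le2s$.

2. We use $\bar J$, $\Pi$, $v$ and $\nu$ for $\bar x=\bar z$. Let
$y_0=z+\omega d$, and let $y_1,y_2,\dots$ be the points after the sweeps. Since
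$\omega$ passes, $y_0\in\cL$. By \eqref{eq:normal}, $\nu(z)=\cO(\theta\gamma)$.
The jump changes $G$ by $\cO(\rho\omega\|d\|)=\cO(\eta\omega\gamma)$, so
\begin{equation}\label{eq:nu0}
 \nu(y_0)=\cO(\theta\omega\gamma).
\end{equation}
By Lemma~\ref{lem:relax}, the sweeps travel a total distance
$\cO(\omega\gamma/\rho)=\cO(s/\eta)=\cO(\eta^3\epsilon)$. Therefore $z$ and all
$y_j$ lie within $\eta\epsilon$ of $\bar z$. At each of these points $y$ with
$\|G(y)\|>\epsilon$, estimate \eqref{eq:tangent} gives
\begin{equation}\label{eq:reltangent}
 \|\Pi G(y)-v\|=\cO(\eta\|G(y)\|).
\end{equation}
If $y$ is also settled, then \eqref{eq:normal} gives
\begin{equation}\label{eq:settled}
 \nu(y)=\cO(\theta\|G(y)\|),\qquad\|G(y)-v\|=\cO(\theta\|G(y)\|).
\end{equation}
Taking $y=z$ shows that $\|v\|=(1+\cO(\theta))\gamma$. Hence, by
\eqref{eq:reltangent},
\begin{equation}\label{eq:Gsize}
 \gamma/2\le\|G(y_j)\|\le2\gamma+2\nu(y_j)
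 \qquad\text{whenever }\|G(y_j)\|>\epsilon .
\end{equation}
If a sweep starts at $y_j$, then \eqref{eq:contract} and \eqref{eq:Gsize} give
\[
 \frac{\theta\gamma}{4L}\le\nu(y_j)\le(1-\tfrac12\eta\sigma^2)^j\nu(y_0).
\]
Item 2 now follows from \eqref{eq:nu0}.

3. Let $z'=y_t$ and $D=z'-z$. By \eqref{eq:settled},
$\|G(z')\|=(1+\cO(\theta))\gamma\le2\gamma$. Put
\[
 E=(\eta t+\theta\omega)\gamma^2/\beta .
\]
From \eqref{eq:contract}, \eqref{eq:nu0} and \eqref{eq:Gsize} we get
$\sum_{j<t}\|G(y_j)\|\le2t\gamma+\cO(\theta\omega\gamma/\eta)$. With
\eqref{eq:sweep}, this yields
\begin{equation}\label{eq:errors}
 \frac{\eta\gamma}{\beta}\sum_{j<t}\|G(y_j)\|=\cO(E),\qquad
 \eta\gamma\|D\|=\cO(E).
\end{equation}

We first compute the displacement along $v$. By \eqref{eq:settled},
$\ip{v}{d}=-a+\cO(\theta\gamma^2/\beta)$. Since $v=\Pi v$, estimate
\eqref{eq:reltangent} gives
$\ip{v}{G(y_j)}=\|v\|^2+\cO(\eta\gamma\|G(y_j)\|)$. By \eqref{eq:sweep} and
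\eqref{eq:errors},
\begin{equation}\label{eq:displacement}
 \ip{v}{D}=-\omega a-t\|v\|^2/\beta+\cO(E).
\end{equation}

Next we compare function values. Let $e=F(z')-F(z)$, $\lambda'=\rho F(z')$ and
$\ell=f+\ip{\lambda'}{F}$. Then $\nabla\ell(z')=G(z')$. By
\eqref{eq:multiplier}, $\nabla\ell$ is $\cO(1)$-Lipschitz on $\cT$. Expanding the
square,
\begin{equation}\label{eq:lagrangian}
 \varphi(z')-\varphi(z)=\ell(z')-\ell(z)-\frac\rho2\|e\|^2
 \le\ip{G(z')}{D}+\cO(\|D\|^2)-\frac\rho2\|e\|^2 .
\end{equation}
Here $\|D\|^2=\cO(E)$, because $\|D\|\le2\eta\epsilon\le2\eta\gamma$.

Write $(I-\Pi)G(z')=\bar J^T\mu$ with
$\|\mu\|\le\nu(z')/\sigma=\cO(\theta\gamma)$. Using
$\bar JD=e+\cO(\eta\|D\|)$, \eqref{eq:reltangent} and \eqref{eq:errors}, we
obtain
\[
 \ip{G(z')}{D}=\ip{v}{D}+\ip{\mu}{e}+\cO(E).
\]
Moreover,
\[
 \ip{\mu}{e}-\frac\rho2\|e\|^2\le\frac{\|\mu\|^2}{2\rho}
 =\cO\Big(\frac{\theta^2\gamma^2}{\eta\beta}\Big)
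 =\cO\big(\eta^{1/2}\gamma^2/\beta\big).
\]
Substitute these two estimates and \eqref{eq:displacement} into
\eqref{eq:lagrangian}. The term $-t\|v\|^2/\beta$ absorbs the part
$\cO(\eta t\gamma^2/\beta)$ of $\cO(E)$. Since $\theta\le\eta^{1/2}$ and
$\omega\ge1$, what remains is \eqref{eq:cycle}.
\end{proof}

In a main cycle $\|G_i(z)\|^2\ge\gamma^2/N$. So \eqref{eq:dir} and
\eqref{eq:cycle} give
\begin{equation}\label{eq:gain}
 a\ge\frac{\gamma^2}{2N\beta}\ge a_0:=\frac{\epsilon^2}{2N\beta},\qquad
 \varphi(z)-\varphi(z')\ge\frac78\omega a,\qquad
 \Big\lfloor\frac{\beta s}{\gamma}\Big\rfloor a\ge\frac{s\gamma}{4N}.
\end{equation}
We now show that a tight jump uses nearly all the room allowed by the rule.

\begin{lemma}\label{lem:tight}
A tight jump from $z=x_k$ satisfies
\[
 \cR_k-\varphi(z)\le\omega^2a,\qquad
 \varphi(z+\omega d)\ge\cR_k-\tfrac58\omega a .
\]
\end{lemma}
\begin{proof}
Let $\phi(t)=\varphi(z+td)$. For $0\le t\le2\bar\omega$, Lemma~\ref{lem:local}
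and \eqref{eq:dir} give $\phi'(t)\le-a+\cO(\eta ta)$. Since
$\omega+1\le2\bar\omega$,
\[
 \phi(\omega+1)\le\phi(0)-(\omega+1)a+\cO(\eta\omega^2a),\qquad
 \phi(\omega+1)\le\phi(\omega)-a+\cO(\eta\omega a).
\]
The step $\omega+1$ fails, so $\phi(\omega+1)>\cR_k-\frac12(\omega+1)a$. Both
claims follow for small $\eta$.
\end{proof}

A full jump may stay far below the reference value, which the max rule would then
forget. The auxiliary cycle prevents this.

\begin{lemma}\label{lem:aux}
Under the max rule, let a main cycle with a full jump lead from $z$ to $z'$. Let
the following auxiliary cycle jump to $y'=z'+\omega'd'$, with slope $a'$, and end
at $z''$ without stopping the algorithm. Then
\begin{equation}\label{eq:auxgain}
 \varphi(z)-\varphi(z'')\ge\frac{s\epsilon}{6N}+\omega'a' .
\end{equation}
If $\tau(z)\ge\theta/2$ and the auxiliary jump is also full, then
\begin{equation}\label{eq:height}
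 \varphi(y')-\varphi(z'')\ge\bar H:=\rho\Big(\frac{\theta s}{256N}\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=\|G(z)\|$ and $\gamma'=\|G(z')\|\le2\gamma$. By \eqref{eq:gain}, the
main cycle decreases $\varphi$ by at least $7s\gamma/(32N)$. Since
$\omega'\gamma'/\beta\le2s$, estimate \eqref{eq:cycle} gives
\begin{equation}\label{eq:auxloss}
 \varphi(z'')\le\varphi(z')-\omega'a'+\cO(\eta^{1/2}s\gamma).
\end{equation}
This proves \eqref{eq:auxgain}.

Assume now that $\tau(z)\ge\theta/2$. We claim that $\tau(z')\ge\theta/16$. If
the main cycle contains a sweep, this follows from Lemma~\ref{lem:relax}.
Otherwise $z'=z+\omega d$. Let $Y(t)$ be the value of $JG$ at $z+td$, for
$0\le t\le2\bar\omega$. These points lie within $3s$ of $\bar z$. By
\eqref{eq:linear} and $\rho s\ge1$,
\[
 G(z+td)=G(z)+t\rho\bar J^T\bar Jd+\cO(\rho s^2),\qquad
 \|G(z+td)\|=\cO(\gamma+\rho s).
\]
Also $J(z+td)=\bar J+\cO(s)$ and $\rho s^2=\eta\epsilon$. Hence $Y$ differs from
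an affine function of $t$ by $\cO(\eta\gamma)$, and
\[
 \theta\gamma/2\le\|Y(0)\|
 \le2\|Y(\bar\omega)\|+\|Y(2\bar\omega)\|+\cO(\eta\gamma).
\]
A full jump selects the larger of the last two norms. Thus
$\|Y(\omega)\|\ge\theta\gamma/8\ge\theta\gamma'/16$, as claimed.

By the claim, the auxiliary block satisfies
$\|J_iG_i\|\ge\theta\gamma'/(16N)$ at $z'$. By \eqref{eq:dir},
$\|J(z')d'\|\ge\theta\gamma'/(32N\beta)$. A full jump has
$\omega'\ge\beta s/(2\gamma')$ and length at most $2s$. So $e=F(y')-F(z')$
satisfies
\[
 \|e\|\ge\frac{\theta s}{64N}-\cO(s^2)\ge\frac{\theta s}{128N}.
\]
Since $\rho\|F(z')\|=\cO(1)$, it follows that
\[
 \varphi(y')-\varphi(z')=f(y')-f(z')+\ip{\rho F(z')}{e}+\frac\rho2\|e\|^2
 \ge2\bar H-\cO(s).
\]
By \eqref{eq:auxloss} and $\gamma\le4L$, we have
$\varphi(z'')\le\varphi(z')+\cO(s)$. Finally, \eqref{eq:srange} gives
$\bar H/s\ge\eta^{-3/2}/(256N)^2$. So the terms $\cO(s)$ add up to at most
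$\bar H$ for small $\eta$, which proves \eqref{eq:height}.
\end{proof}

\subsection{Complexity of nonmonotone LiBCoD}

We now fix $\eta$ so that the preceding lemmas hold. It depends only on the data,
so hidden constants may depend on it from here on.

\begin{theorem}[Iteration complexity, averaged rule]\label{thm:average}
Let Assumption~\ref{ass} and \eqref{eq:params} hold, and put
$\Lambda=\log(2+\min\{1/u,\rho\})$. With the averaged rule of weight $u\in(0,1]$,
Algorithm~\ref{alg} stops at an $\epsilon$-stationary point after
\[
 \cO\Big(\frac{\Lambda}{\epsilon^2}+\frac{\Lambda^2u\rho}{\epsilon^2}
         +\frac{\Lambda\sqrt\rho}{\epsilon}\Big)
\]
iterations. The same bound holds for the number of evaluations of $f$, $F$ and
their block derivatives.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:relax} to the first call of \textsc{Relax}. We have
$\nu(x_0)=\cO(\sqrt\rho)$, and a sweep starts only where
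$\nu\ge\theta\epsilon/(2L)$. So this call takes $\cO(\log\rho)$ iterations, which
is within the stated bound. Every jump has
$\omega\le2\min\{\lceil1/u\rceil,\rho\}$. By Lemma~\ref{lem:cycle}, there is an
integer $T=\cO(\Lambda)$ such that each cycle has at most $T$ iterations.
Including the bisection, a cycle uses $\cO(\Lambda)$ evaluations.

Number the completed cycles $j=0,1,\dots$. Let $\delta_j$ be the decrease of
$\varphi$ over cycle $j$, and let $S_j=\cR_k-\varphi(x_k)\ge0$ be the slack at
its start. Put
\[
 M=\min\Big\{\frac{\eta^3\rho}{2},\ \frac1{uT},\ \sqrt{\Delta/a_0}\Big\}.
\]
For a full jump, \eqref{eq:gain} and $s\epsilon/(4N)=\eta^3\rho a_0/2$ give
$\omega a\ge a_0\min\{1/u,\eta^3\rho/2\}\ge a_0M$. For a tight jump,
Lemma~\ref{lem:tight} gives $\omega a\ge\sqrt{S_ja_0}$. In both cases
$\omega a\ge a_0$. Hence
\begin{equation}\label{eq:delta}
 \delta_j\ge\tfrac78a_0\max\Big\{1,\min\big\{M,\sqrt{S_j/a_0}\big\}\Big\}.
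\end{equation}
Sweeps are monotone. So every iterate produced in a cycle that ends at $z'$ has
value at least $\varphi(z')$. During this cycle we therefore have
$\cR_{k+1}-\varphi(z')\ge(1-u)(\cR_k-\varphi(z'))$, and it follows that
\begin{equation}\label{eq:slack}
 S_{j+1}\ge(1-u)^T(S_j+\delta_j).
\end{equation}

We claim that $\delta_j\ge a_0M/10$ for all $j\ge M$. For $M<8$ this is clear
from \eqref{eq:delta}. For $M\ge8$, we show by induction that $S_j\ge a_0b_j^2$,
where $b_j=\frac18\min\{j,M\}$. This holds for $j=0$. Since $uT\le\frac18$ and
$uTb_j\le\frac18$, inequalities \eqref{eq:delta} and \eqref{eq:slack} give
\[
 \frac{S_{j+1}}{a_0}\ge(1-uT)\Big(b_j^2+\tfrac78\max\{1,b_j\}\Big)
 \ge b_j^2+\tfrac12\max\{1,b_j\}\ge\big(b_j+\tfrac18\big)^2 .
\]
This completes the induction, and the claim follows from \eqref{eq:delta}.

The $\delta_j$ are positive and sum to at most $\Delta$. Using
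$M^2\le\Delta/a_0$, the number of completed cycles is at most
\[
 M+1+\frac{10\Delta}{a_0M}\le1+\frac{11\Delta}{a_0M}
 =\cO\Big(\frac1{\epsilon^2}+\frac{uT\rho}{\epsilon^2}
          +\frac{\sqrt\rho}{\epsilon}\Big).
\]
Add the last cycle and multiply by $T$.
\end{proof}

By Theorem~\ref{thm:lower}, each of the three terms is necessary, apart from the
powers of $\Lambda$. For $u=1$ we have $\Lambda=\log3$, so the bound matches
Theorem~\ref{thm:monotone} up to a constant.

\begin{theorem}[Iteration complexity, max rule]\label{thm:max}
Let Assumption~\ref{ass} and \eqref{eq:params} hold. There is a constant $C_W$,
depending only on the data, such that with the max rule and any window
$W\ge C_W\log\rho$, Algorithm~\ref{alg} stops at an $\epsilon$-stationary point
after
\[
 \cO\Big(\frac{\sqrt\rho\,\log\rho}{\epsilon^{3/2}}\Big)
\]
iterations and evaluations.
\end{theorem}
\begin{proof}
As before, the first call of \textsc{Relax} and each cycle take at most
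$T=\cO(\log\rho)$ iterations and $\cO(\log\rho)$ evaluations. Choose $C_W$ so
that $W\ge2T$.

Call one pass through the main loop a \emph{round}. A round is tight or full
according to its main jump. The \emph{height} of a completed round is the value
of $\varphi$ just after its last jump minus the value at its end. Heights are
nonnegative.

Consider a completed round that starts at $z$ and has height $H'$. Let $H$ be the
height of the preceding round, with $H=0$ for the first round. We use two facts.
\begin{itemize}
\item Since $W\ge2T$, we have $\cR_k\ge\varphi(z)+H$ at every jump of the round.
\item If $H>0$, the preceding round ended with a sweep, so $\tau(z)\ge\theta/2$
by Lemma~\ref{lem:relax}.
\end{itemize}

\emph{Case 1: the round is tight.}
Lemma~\ref{lem:tight} and \eqref{eq:gain} give
$\omega a\ge\max\{a_0,\sqrt{Ha_0}\}$. The round decreases $\varphi$ by at least
$\frac78\omega a$, and $H'\ge H-\frac58\omega a+\frac78\omega a$. Consequently
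\begin{equation}\label{eq:growth}
 \sqrt{H'}\ge\sqrt H+\tfrac1{10}\sqrt{a_0}.
\end{equation}

\emph{Case 2: the round is full.}
By \eqref{eq:auxgain}, it decreases $\varphi$ by at least $s\epsilon/(6N)$. If
the auxiliary jump is tight, then Lemma~\ref{lem:tight} and \eqref{eq:auxgain}
give $H'\ge H$. If it is full and $H>0$, then \eqref{eq:height} gives
$H'\ge\bar H$. In all cases, including $H=0$, we have $H'\ge\min\{H,\bar H\}$.

Thus $\min\{H,\bar H\}$ never decreases from one round to the next. By
\eqref{eq:growth}, at most $1+10\sqrt{\bar H/a_0}=\cO(\sqrt{\rho/\epsilon})$
tight rounds start with $H<\bar H$. Every other completed round decreases
$\varphi$ by at least
\[
 \min\Big\{\frac{s\epsilon}{6N},\ \frac78\sqrt{\bar Ha_0}\Big\}
 =\Omega(s\epsilon)=\Omega\big(\epsilon^{3/2}/\sqrt\rho\big).
\]
No completed round increases $\varphi$, and the total decrease is at most
$\Delta$. So there are $\cO(\sqrt\rho/\epsilon^{3/2})$ rounds, each of at most
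$2T$ iterations.
\end{proof}

\section{Optimization Problems with Equality Constraints}\label{sec5}

We apply the results to
\begin{equation}\label{eq:constrained}
 \min_x\ f(x)\quad\text{s.t.}\quad F(x)=0 .
\end{equation}

\begin{definition}
A \emph{penalty LiBCoD method} fixes $\rho$ as a function of $\epsilon$ and the
data, and then generates a LiBCoD sequence for \eqref{eq:problem}. It
\emph{succeeds} at iteration $k$ if $x_k$ is an $\epsilon$-KKT point of
\eqref{eq:constrained} with the multiplier $\lambda=\rho F(x_k)$, that is,
\[
 \|\nabla f(x_k)+J(x_k)^T\lambda\|\le\epsilon\qquad\text{and}\qquad
 \|F(x_k)\|\le\epsilon .
\]
The \emph{complexity} of a rule is the least number of iterations within which
some method obeying the rule succeeds on every problem that satisfies
Assumption~\ref{ass}.
\end{definition}

\begin{theorem}[Iteration complexity]\label{thm:kkt}
Fix data with $N\ge3$, $L\ge L_0$, $\sigma\le1/4$ and $\Delta\ge1$, and let
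$0<\epsilon\le2^{-7}$.
\begin{enumerate}
\item The complexity of the monotone rule is $\Theta(\epsilon^{-3})$.
\item The complexity of the averaged rule is, uniformly in $u\in(0,1]$,
\[
 \Omega\big(\epsilon^{-2}+u\epsilon^{-3}\big)\qquad\text{and}\qquad
 \cO\big(\epsilon^{-2}\log(1/\epsilon)+u\epsilon^{-3}\log^2(2/u)\big).
\]
\item There is a constant $C$, depending only on the data, such that the
complexity of the max rule with any window $W\ge C\log(1/\epsilon)$ is
$\Omega(\epsilon^{-2})$ and $\cO(\epsilon^{-2}\log(1/\epsilon))$.
\end{enumerate}
Algorithm~\ref{alg} attains the upper bounds, for arbitrary data.
\end{theorem}
\begin{proof}
For the upper bounds take $\rho=\max\{\eta^{-7},(L+1)/\sigma\}/\epsilon$. The
final iterate lies in $\cT$ and has $\|G\|\le\epsilon$. By
\eqref{eq:multiplier}, it has $\|F\|\le\epsilon$. The iteration counts follow
from Theorems~\ref{thm:average} and~\ref{thm:max}.

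For the lower bounds, first consider a scalar block $x^1$ with
$f(x)=\psi(x^1)$, $F(x)=x^1$ and $x_0=0$. Success requires $|x^1|\le\epsilon$ and
$|\rho x^1-1|\le\epsilon$. So a method that succeeds on all problems must use
$\rho\ge(1-\epsilon)/\epsilon$. Success also implies $\epsilon$-stationarity for
\eqref{eq:problem}. Items 1 and 3 of Theorem~\ref{thm:lower} now give the lower
bounds.
\end{proof}

In particular, the averaged rule has complexity $\tilde\cO(\epsilon^{-2})$
exactly when $1/u=\tilde\Omega(1/\epsilon)$. With the logarithmic memory that
suffices for the max rule, it still needs $\tilde\Omega(\epsilon^{-3})$
iterations.

\section{Conclusion}

For block Gauss--Newton steps on a quadratic penalty, the acceptance rule
determines the order of the worst-case complexity. Monotone methods pay the full
factor $\rho$. The averaged rule recovers a factor proportional to its memory, up
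to logarithms, and the max rule reaches the optimal order for KKT points with a
logarithmic window.

The lower bounds hold for the larger composite class of \cite{source}, but they
do not cover methods that add momentum or update multipliers. The upper bounds
require a smooth objective and the error bound. Their constants are large, and we
have not optimized their dependence on $N$ and $L/\sigma$. It remains open
whether the logarithmic factors are necessary, and what nonmonotone rules gain in
the presence of a nonsmooth separable term.

\end{document}
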